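# The Regret Price of Bayesian Fixed-Budget Best-Arm Identification Does Not Grow with the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian fixed-budget best-arm identification, an agent has $n$ pulls to find the best of $K$ arms whose means are drawn from a known prior. We ask how much reward it must give up to do this almost optimally. For Gaussian rewards and priors, we show that a misidentification probability within a factor $1+\varepsilon$ of the minimum costs $\kappa\log^2(1/\varepsilon)+O(\log^{3/2}(1/\varepsilon))$ in Bayes regret, for an explicit constant $\kappa$. This price is additive, it is measured from the exact optimal regret, and it does not grow with $n$. We prove the upper bound with an index algorithm and the lower bound for all policies. When mistakes are weighted by the $p$-th power of the gap, the price stays bounded if and only if $p<1$. In particular, it is unbounded for simple regret.

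## 1 Introduction

A fixed-budget experiment earns rewards while it runs and produces a recommendation when it ends. *Best-arm identification (BAI)* scores only the recommendation, while *cumulative regret* scores only the rewards. On a fixed instance, the two are in conflict: logarithmic regret rules out an exponentially small probability of misidentification (Bubeck et al., 2011).

Atsidakou et al. (2022) averaged this probability over a Gaussian prior and found that its natural scale is $1/\sqrt n$. Nguyen et al. (2025) improved their upper bound, and Huang et al. (2026) proved an asymptotic lower bound for any number of arms. The elimination algorithm of Atsidakou et al. has linear regret, whereas the optimal Bayes regret is of order $\log^2n$ (Lai, 1987). Yet in their experiments, Thompson sampling, a regret minimizer, also recommends well. This raises a question. *How much regret does nearly Bayes-optimal identification require, beyond the regret that no policy can avoid?*

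We answer it in three steps. First, we design an algorithm whose error is within a factor $1+\varepsilon$ of the minimum, and whose regret exceeds the minimum by about $\kappa\log^2(1/\varepsilon)$. Second, we show that every such policy pays this much, with the same $\kappa$. Both bounds are uniform over $n^{-1/2}\log^2n\le\varepsilon\le1/e$. Finally, we interpolate between misidentification ($p=0$) and simple regret ($p=1$). The constant becomes $\kappa/(1-p)$, and at $p=1$ the price is unbounded in $n$.

A bounded price may look implausible, since the regret itself diverges. The intuition is as follows. A regret-optimal policy abandons an arm after $m$ pulls when its posterior probability of being best is roughly $m/n$. Identification needs that probability to be roughly $\varepsilon\sqrt{m/n}$. The second requirement is stricter only for $m>\varepsilon^2n$. This range has $O(\log(1/\varepsilon))$ dyadic scales, and each costs $O(\log(1/\varepsilon))$. The difficulty is to show that all other scales together cost almost nothing. A first-order analysis of the regret leaves an error of $o(\log^2n)$ and cannot decide this.

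Trade-offs between regret and identification on fixed instances were studied by Degenne et al. (2019), Zhong et al. (2023), Qin and Russo (2024), and Yang et al. (2024). In the Bayesian setting, Komiyama et al. (2021) found the optimal rate $1/n$ of simple regret for Bernoulli arms. Their constant is governed by near ties, as are those of Lai (1987) and Jang et al. (2024). Our algorithm builds on the finite-horizon index of Bradt et al. (1956), which was estimated by Chernoff and Ray (1965) and Lattimore (2016). Our use of the running minimum of an index follows Weber (1992).

## 2 Problem Setting

There are $K\ge2$ arms with independent means $\mu_i\sim\mathcal N(\nu_i,\sigma_0^2)$. Given the means, arm $i$ has an independent list of rewards $X_{i,1},X_{i,2},\dots\sim\mathcal N(\mu_i,\sigma_i^2)$, and its $m$-th pull reveals $X_{i,m}$. A policy knows $n$, the prior and the variances, and may use an independent random seed. It pulls arm $i$ a total of $N_i$ times, with $\sum_iN_i=n$, and recommends an arm $J$.

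Let $i_*$ be the best arm, $\Delta_i=\mu_{i_*}-\mu_i$, and $\Delta=\min_{i\ne i_*}\Delta_i$. For $p\ge0$, define
$$\mathrm{loss}=\Delta_J^p\,1\{J\ne i_*\},\qquad \mathrm{Err}=\mathbb E[\mathrm{loss}],\qquad \mathrm{Reg}=\mathbb E\sum_i\Delta_iN_i .$$
Expectations include the prior, so $p=0$ is the objective of Atsidakou et al. (2022). Let $e_n$ and $R_n$ be the infima of Err and Reg over all policies. Our object of study is
$$\mathrm{Price}_n(\varepsilon)=\inf\{\mathrm{Reg}(\pi):\mathrm{Err}(\pi)\le(1+\varepsilon)e_n\}-R_n .$$
Except in Theorem 9, we assume that $0\le p<1$.

**Notation.** Let $h_i$ and $H_i$ be the prior density and distribution function of $\mu_i$, and let $M_i=\max_{j\ne i}\mu_j$. For a standard normal $Z$, put $\bar\Phi(z)=\mathbb P(Z>z)$ and $\Psi(z)=\mathbb E(Z-z)_+$. Define
$$f_{ij}=\int h_ih_j\prod_{k\ne i,j}H_k,\qquad f_i=\sum_{j\ne i}f_{ij}=\mathbb E\,h_i(M_i),$$
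$$\kappa=\sum_i\sigma_i^2f_i,\qquad \gamma=\int_0^\infty t^p\,\bar\Phi(t)\,dt\;\sum_{i\ne j}(\sigma_i+\sigma_j)^{1+p}f_{ij}.$$
After $m$ pulls, arm $i$ has posterior mean $\bar\mu_{i,m}$ and posterior variance $v_{i,m}=(1/\sigma_0^2+m/\sigma_i^2)^{-1}$. We write
$$\xi_{i,m}=\bar\mu_{i,m}-\mu_i,\qquad \ell_m=\log(n/m),\qquad \beta=(1+p)/2 .$$
The positive constants $c$ and $C$ may change between lines. They depend on $K$, $p$, the prior and the variances, but never on $n$, $\varepsilon$, or the parameters $L$ and $\lambda$ below. We always assume that $n$ exceeds such a constant.

## 3 Index Screening and a Final Duel

Fix an arm and drop its subscript. Suppose that an alternative pays a known amount $\lambda$, and that we switch to it at a stopping time $1\le\tau\le n$. The Bayes regret is
$$\mathrm{cost}_\lambda(\tau)=\mathbb E[(\lambda-\mu)_+\tau+(\mu-\lambda)_+(n-\tau)]=\mathbb E[n(\mu-\lambda)_+-(\mu-\lambda)\tau]. \tag{1}$$
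Let $W(\lambda)$ be its minimum. For $1\le m<n$, the value of continuing is
$$\Gamma_m(y)=\sup_{m<\tau\le n}\mathbb E[(\mu-\lambda)(\tau-m)\mid\bar\mu_m=\lambda-y].$$
With $\Gamma_n=0$, backward induction gives
$$\Gamma_m(y)=-y+\mathbb E\big[\Gamma_{m+1}(y-\sqrt{v_m-v_{m+1}}\,Z)_+\big].$$
Thus $\Gamma_m$ is continuous, strictly decreasing, independent of $\lambda$, and has a root $g_m\ge0$. An optimal rule $\tau^g$ stops at the first $m<n$ with $\bar\mu_m+g_m\le\lambda$, and at $n$ if there is none.

Our algorithm, `IndexDuel`, has a parameter $L\ge1$, which plays the role of $\log(1/\varepsilon)$. Let
$$q=\Big\lfloor\frac{n\sigma_{\min}}{8K\sigma_{\max}}\Big\rfloor,\qquad w=\max_jv_{j,q},\qquad y_m=\sqrt{2(L+\beta\ell_m)},$$
where $\sigma_{\min}$ and $\sigma_{\max}$ are the extremes of $\sigma_1,\dots,\sigma_K$. The index of arm $i$ after $m\le q$ pulls is $\bar\mu_{i,m}+b_{i,m}$, where
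$$b_{i,m}=\max\{g_{i,m},\,(y_m+1)\sqrt{v_{i,m}+w}\}\quad(m<q),\qquad b_{i,q}=0. \tag{2}$$
We call an arm *full* once it has $q$ pulls.

> **Algorithm 1.** `IndexDuel`
>
> 1. Pull each arm once.
> 2. *Screening.* Pull the arm with the largest index, until that arm is full. Call it $I$.
> 3. If no other arm is full, spend the remaining budget on $I$ and recommend it.
> 4. *Duel.* Otherwise, let $i<j$ be $I$ and one other full arm, and let $T$ be the number of pulls of the remaining arms. Bring the counts of $i$ and $j$ to $n_i=\lfloor(n-T)\sigma_i/(\sigma_i+\sigma_j)\rfloor$ and $n_j=n-T-n_i$. Recommend the one with the larger sample mean.

Screening recomputes the largest index after every pull, and ends only when a full arm holds it. It uses at most $n/8$ pulls, so $n_i,n_j\ge2q$. The duel uses the Neyman allocation, as in Kaufmann et al. (2016). Widening an index to improve identification is an idea used by Degenne et al. (2019). In (2), the widening leaves the optimal one-armed index unchanged at small counts.

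## 4 Analysis

Our upper bound compares `IndexDuel` with the two exact optima. The proofs of the lemmas in this section are in Appendix B.

**Theorem 1.** *For $1\le L\le\log n$, `IndexDuel` satisfies*
$$\mathrm{Reg}\le R_n+\frac{\kappa L^2}{1-p}+CL^{3/2},\qquad \mathrm{Err}\le\Big(1+Ce^{-L}+C\,\frac{\log^{(3+p)/2}n}{\sqrt n}\Big)e_n .$$

**Dependence on $n$.** The bound on $\mathrm{Reg}-R_n$ does not involve the budget. For instance, an error within one percent of the optimum costs a bounded amount of reward, however long the experiment is.

**Dependence on prior quantities.** For two arms,
$$\kappa=\frac{\sigma_1^2+\sigma_2^2}{2\sqrt\pi\,\sigma_0}\exp\Big(-\frac{(\nu_1-\nu_2)^2}{4\sigma_0^2}\Big).$$
The same exponential factor governs the error bounds of Atsidakou et al. (2022). For $K$ arms with equal prior means and reward variance $\sigma^2$, integration by parts gives $\kappa=(\sigma^2/\sigma_0)\,\mathbb E\max_{i\le K}Z_i$, with independent standard normal $Z_i$.

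### 4.1 Proof Sketch of Theorem 1

We do not compute $R_n$. Instead, we compare all policies with
$$\overline W_n=\sum_i\mathbb E\,W_i(M_i),$$
the total cost of $K$ one-armed problems in which each arm faces the true maximum of the others. Screening has a similar structure. Let
$$G_i=\min_{1\le m\le q}(\bar\mu_{i,m}+b_{i,m}),\qquad \Lambda_i=\max_{j\ne i}G_j .$$
Let $\rho_i(\lambda)$ be the first count at which the index of arm $i$ is at most $\lambda$, or $\infty$ if there is none. Put $\rho_i=\rho_i(\Lambda_i)$.

**Lemma 2.** *Almost surely, $I=\arg\max_iG_i$, and screening pulls each arm $i\ne I$ exactly $\rho_i$ times.*

The level $\Lambda_i$ is independent of arm $i$, and its expected distance from $M_i$ is $O(1/\sqrt n)$. This leads to the regret bound.

**Lemma 3.** *For $1\le L\le\log n$, `IndexDuel` has $\mathrm{Reg}\le\overline W_n+\kappa L^2/(1-p)+CL^{3/2}$.*

The second term in (2) ensures that screening rarely loses the best arm. Most of the error therefore comes from the duel.

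**Lemma 4.** *For $1\le L\le\log n$, `IndexDuel` has $\mathrm{Err}\le n^{-\beta}\big(\gamma+Ce^{-L}+Cn^{-1/2}\log^{(3+p)/2}n\big)$.*

Lemmas 7 and 8 below show that $R_n\ge\overline W_n-C$ and $e_n\ge n^{-\beta}(\gamma-C/\sqrt n)$. Theorem 1 follows from these four lemmas. ∎

## 5 Lower Bounds

We now show that no policy pays a smaller price. The remaining proofs are in Appendix C.

**Theorem 5.** *Let $n^{-(1-p)/2}\log^2n\le\varepsilon\le1/e$ and $L=\log(1/\varepsilon)$. Every policy with $\mathrm{Err}\le(1+\varepsilon)e_n$ satisfies*
$$\mathrm{Reg}\ge R_n+\frac{\kappa L^2}{1-p}-CL^{3/2}.$$

By Theorem 1, `IndexDuel` meets this error constraint when its parameter is $\log(1/\varepsilon)$ plus a large enough constant. This gives our main result.

**Corollary 6.** *For $0\le p<1$ and all $n^{-(1-p)/2}\log^2n\le\varepsilon\le1/e$,*
$$\Big|\mathrm{Price}_n(\varepsilon)-\frac{\kappa}{1-p}\log^2\frac1\varepsilon\Big|\le C\log^{3/2}\frac1\varepsilon .$$

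Theorem 5 rests on two lemmas. The first says that pulls beyond a reference stopping time are paid for on top of $\overline W_n$. Let $\theta_i$ be the first $1\le m<n$ with $\bar\mu_{i,m}+(\sqrt{2\ell_m}+1)\sqrt{v_{i,m}}\le M_i$, or $n$ if there is none. Let $\mathcal B=\{N_{i_*}\le n/2\}$.

**Lemma 7.** *Every policy satisfies*
$$\mathrm{Reg}\ge\overline W_n+\sqrt n\,\mathbb P(\mathcal B)+\sum_i\mathbb E[\Delta_i(N_i-\theta_i)_+1_{\mathcal B^c}]-C .$$

The second says that near ties already use up almost all of the permitted error. It is a localized, quantitative version of Theorem 3.3 of Huang et al. (2026).

**Lemma 8.** *For every policy and every $0\le t\le\infty$,*
$$\mathbb E\big[\mathrm{loss}\cdot1\{\Delta\le2\sigma_{\max}t/\sqrt n\}\big]\ge n^{-\beta}\big(\gamma-Ce^{-t^2/2}-C/\sqrt n\big).$$

Finally, the restriction to $p<1$ is necessary for a bounded price.

**Theorem 9.** *For $p\ge1$ and any fixed $\varepsilon>0$,*
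$$\limsup_{n\to\infty}\frac{\mathrm{Price}_n(\varepsilon)}{\log n\,\log\log n}\ge\kappa .$$

Thus misidentification probability and simple regret, although closely related, differ in whether they can be optimized at a bounded cost.

## 6 Conclusion

Nearly optimal Bayesian identification costs a bounded amount of regret, and we determined its leading term as the tolerance shrinks. Three questions remain open. We do not know whether $\mathrm{Price}_n(\varepsilon)$ converges for fixed $\varepsilon$, or how it behaves below the range of Corollary 6. We also do not track how the remainder depends on $K$ and the prior.

## References

- A. Atsidakou, S. Katariya, S. Sanghavi, B. Kveton (2022). Bayesian fixed-budget best-arm identification. arXiv:2211.08572.
- R. Bradt, S. Johnson, S. Karlin (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.*
- S. Bubeck, R. Munos, G. Stoltz (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.*
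- H. Chernoff, S. Ray (1965). A Bayes sequential sampling inspection plan. *Ann. Math. Statist.*
- R. Degenne, T. Nedelec, C. Calauzènes, V. Perchet (2019). Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*.
- Y. Huang, Y. Hou, V. Tan (2026). Bayesian best-arm identification with abstention: a polynomial-to-exponential phase transition. arXiv:2606.29203.
- K. Jang, J. Komiyama, K. Yamazaki (2024). Fixed confidence best arm identification in the Bayesian setting. arXiv:2402.10429.
- E. Kaufmann, O. Cappé, A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- J. Komiyama, K. Ariu, M. Kato, C. Qin (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
- T. L. Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*
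- T. Lattimore (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *COLT*.
- N. Nguyen, I. Aouali, A. György, C. Vernade (2025). Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. *AISTATS*.
- C. Qin, D. Russo (2024). Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*
- J. Yang, V. Tan, T. Jin (2024). Best arm identification with minimal regret. arXiv:2409.18909.
- Z. Zhong, W. C. Cheung, V. Tan (2023). Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *TMLR*.

## A Auxiliary Results

Fix one arm and a level $\lambda$, and put $D=\lambda-\mu$. Stopping times may use independent randomness. The posterior means have independent Gaussian increments and converge to $\mu$. We use two consequences.

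**(A1)** The nondegenerate Gaussian variable $\bar\mu_1$ is independent of $\Xi=\sigma(\xi_1,\xi_2,\dots)$. Hence, given $\Xi$, the density of $D$ is at most $C$.

**(A2)** Given the data at a bounded stopping time $\tau$, we have $\mu\sim\mathcal N(\bar\mu_\tau,v_\tau)$.

The unconditional density of $D$ at $d$ is $h(\lambda)+O(|d|)$. Together with (A1), this gives, for $0\le a\le b$ and $\Xi$-measurable $Y,Y'\ge0$,
$$\mathbb E[D_+1\{a-Y\le D\le b+Y'\}]\le h(\lambda)\frac{b^2-a^2}2+C\big(b^3+b\,\mathbb E[Y+Y']+\mathbb EY'^2\big), \tag{3}$$
$$\mathbb E[D_+1\{D<b-Y\}]\ge h(\lambda)\frac{b^2}2-C\big(b^3+b\,\mathbb EY\big). \tag{4}$$
Since $v_m=\sigma^2/m+O(1/m^2)$, comparison with integrals gives
$$\sum_{m\le n:\ \ell_m\le x}v_m\le C(1+x),\qquad \sum_{m\le n}v_m\big(L-(1-\beta)\ell_m\big)_+\le\frac{\sigma^2L^2}{1-p}+CL. \tag{5}$$
The second bound is an equality up to $O(L)$ when $L\le(1-\beta)\log n$.

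The *crossing time* of a boundary $(b_m)$, defined on an initial segment of $\{1,\dots,n\}$, is the first $m$ with $\bar\mu_m+b_m\le\lambda$. Equivalently, it is the first $m$ with $D\ge b_m+\xi_m$. It is $\infty$ if there is no such $m$.

**Lemma 10.** *Suppose that $L\ge1$ and $|b_m|\le A\sqrt{(L+\ell_m)/m}$. Then the crossing time $\rho$ satisfies, for all integers $k\ge0$,*
$$\mathbb P(\rho<\infty,\ \ell_\rho<k+1)\le C_A\sqrt{(L+k)e^k/n}.$$

*Proof.* Let $m$ be the least count with $\ell_m<k+1$. The claim is trivial if $m=1$. Otherwise, the boundary is not crossed at $m-1$ and is crossed later. Hence $|D|\le\max_{j\ge m-1}(|b_j|+|\xi_j|)$. Doob's inequality gives $\mathbb E\max_{j\ge m-1}|\xi_j|\le2\sqrt{v_{m-1}}$. Now apply (A1). ∎

Put $u_m=\sqrt{2\ell_mv_m}$. Related index estimates appear in Lattimore (2016). We need a version that is two-sided for all $m$.

**Lemma 11.**

*(a) For each $A\ge1$ there is a constant $B$ such that $\Gamma_m(z\sqrt{v_m})\ge A\sqrt n\,\bar\Phi(z)$ whenever $m\le n/2$ and $z\le\sqrt{2\ell_m}-B$.*

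*(b) For all $1\le m<n$, we have $|g_m-u_m|\le C\sqrt{v_m}$.*

*Proof.* Write $\ell=\ell_m$.

(a) If $z\le-B_0$, continuing to the end earns at least $(n/2)B_0\sqrt{v_m}$. This exceeds $A\sqrt n$ for a large constant $B_0$. Otherwise $\sqrt{2\ell}>B-B_0$, so by taking $B$ large we may assume that $\ell$ is large and $z_+\le\sqrt{2\ell}-1$.

Take $k=\lceil\ell\sigma^2/v_m\rceil\le Cn\ell e^{-\ell}\le n/4$ more samples, and then continue to the end if the posterior mean exceeds $\lambda$. Its increment has variance $s^2v_m$, where $s^2\ge\ell/(\ell+1)$. Therefore
$$\Gamma_m(z\sqrt{v_m})\ge\sqrt{v_m}\,\big(\tfrac n4\,s\,\Psi(z_+/s)-kz_+\big).$$
We have $z_+^2/s^2\le z_+^2+2$, and $\Psi(x)\ge ce^{-x^2/2}/(1+x^2)$ for $x\ge0$. So the first term in the parentheses is at least
$$cne^{-z_+^2/2}/\ell\ge cne^{-\ell+\sqrt{2\ell}}/\ell .$$
The second is at most $Cn\ell^{3/2}e^{-\ell}$, which is less than half of the first. It follows that $\Gamma_m(z\sqrt{v_m})\ge c\sqrt n\,e^{\ell/2}\bar\Phi(z)/\ell$. This proves (a).

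(b) The lower bound follows from (a) for $m\le n/2$, and from $g_m\ge0$ otherwise.

For the upper bound, start from $\bar\mu_m=\lambda-z\sqrt{v_m}$ with $z\ge1$, and fix a rule that takes at least one more sample. Let $t(x)\ge1$ be its expected number of further samples given $\mu=\lambda+x\sqrt{v_m}$.

The squared Hellinger distance is at most the KL divergence. Hence $P'(E)\le2P(E)+2\,\mathrm{KL}(P\|P')$ for any two laws and any event $E$. Sum this over the tail events of the sample count and use Wald's identity. Since $nv_m/\sigma^2\le e^\ell$, we get
$$t(x')\le t(x)\big(2+e^\ell(x-x')^2\big).$$
Let $t_0$ be the infimum of $t$ on $[-z-1,-z]$. The value of the rule, divided by $\sqrt{v_m}$, is
$$\mathbb E[(Z-z)\,t(Z-z)]\le t_0\Big(\mathbb E\big[Z(2+e^\ell(Z+1)^2)1\{Z>z\}\big]-\frac z3\Big)\le t_0\Big(Cz^2e^{\ell-z^2/2}-\frac z3\Big).$$
For $z=\sqrt{2\ell}+B$ we have $z^2/2-\ell\ge Bz/2$. The value is then negative for a large constant $B$, so $g_m\le z\sqrt{v_m}$. ∎

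Define
$$Y_m=\Big(u_m-\min_{k\le m}(g_k+\xi_k)\Big)_+,\qquad Y'_m=C\sqrt{v_m}+|\xi_m|,$$
with $C$ large enough. For $1\le m<n$,
$$\{D<u_m-Y_m\}\subseteq\{\tau^g>m\}\subseteq\{D<u_m+Y'_m\}. \tag{6}$$

**Lemma 12.** *We have $\mathbb EY_m\le C/\sqrt m$, and $W$ is $C\sqrt n$-Lipschitz.*

*Proof.* For $k\le m$, put $t=v_k/v_m$, so that $1\le t\le e^{\ell_k}$. Lemma 11(b) gives
$$g_k-u_m\ge\sqrt{v_m}\,\big(\sqrt{2\log t}\,(\sqrt t-1)-C\sqrt t\big).$$
Group the counts $k$ according to $t\in[1.5^j,1.5^{j+1})$, and let $s_j^2=1.5^{j+1}v_m$. Since $2/1.5>1.2$, the right side is at least $s_j\sqrt{1.2\,j\log1.5}$ once $j$ exceeds a constant. By Lévy's maximal inequality, such a group contributes at most
$$2s_j\Psi\big(\sqrt{1.2\,j\log1.5}\big)\le C\,1.5^{-0.1j}\sqrt{v_m}$$
to $\mathbb EY_m$. The finitely many other groups contribute $C\sqrt{v_m}$.

The function $\lambda\mapsto\max_\tau\mathbb E[(\mu-\lambda)\tau]$ is convex, with subgradient $-\mathbb E\tau^g$. By (1), $W$ is locally Lipschitz, and almost everywhere
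$$W'(\lambda)=\sum_{m=0}^{n-1}\big(\mathbb P(\tau^g>m)-\mathbb P(D<0)\big).$$
By (6) and (A1), a term with $m\ge1$ is at most $C\sqrt{(1+\ell_m)/m}$ in absolute value. These bounds sum to $O(\sqrt n)$. ∎

**Lemma 13.** *Let $\theta$ be the minimum of $n$ and the crossing time of $u_m+\sqrt{v_m}$. There is a constant $C_0$ such that each of*
$$n\,\mathbb E[(-D)_+1\{\theta<n\}],\qquad n\,\mathbb E[D_+1\{\theta>n/2\}],\qquad \mathbb E\big(D_+(\theta-1)-C_0\sqrt n\big)_+$$
*is at most $C$.*

*Proof.* On $\{\theta=m<n\}$, (A2) bounds the posterior mean of $(-D)_+$ by
$$\sqrt{v_m}\,\Psi(\sqrt{2\ell_m}+1)\le Cn^{-1/2}e^{-\ell_m/2-\sqrt{2\ell_m}}.$$
By Lemma 10, the first quantity is at most $C\sum_k\sqrt{1+k}\,e^{-\sqrt{2k}}\le C$.

If $\theta>m$, then $D<u_m+\sqrt{v_m}+\xi_m$. Taking $m=\lfloor n/2\rfloor$ and using (A1) bounds the second quantity.

For the third, choose $C_0$ with $2m(u_m+\sqrt{v_m})\le C_0\sqrt n$ for all $m$. Write $D_+(\theta-1)=\sum_{m=1}^{n-1}D_+1\{\theta>m\}$. The terms with $mD\le C_0\sqrt n$ add up to at most $C_0\sqrt n$. In any other nonzero term, $C_0\sqrt n/m<D<2\xi_m$. By (A1), its expectation is at most
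$$C\,\mathbb E[\xi_m^21\{2\xi_m>C_0\sqrt n/m\}]\le Cm^2\,\mathbb E\xi_m^4/n\le C/n .$$
Summing over $m$ completes the proof. ∎

**Lemma 14.** *For each $A\ge1$, every stopping time $1\le\tau\le n$ satisfies*
$$\mathrm{cost}_\lambda(\tau)\ge W(\lambda)+A\sqrt n\,\mathbb P(\mu>\lambda,\ \tau\le n/2)-C_A .$$

*Proof.* Continuing optimally from $\tau$ shows that $\mathrm{cost}_\lambda(\tau)\ge W(\lambda)+\mathbb E\,\Gamma_\tau(\lambda-\bar\mu_\tau)_+$.

Take $B$ from Lemma 11(a), and let $\rho$ be the crossing time of $u_m-B\sqrt{v_m}$ on $m\le n/2$. By that lemma and (A2),
$$\mathbb E\,\Gamma_\tau(\lambda-\bar\mu_\tau)_+\ge A\sqrt n\,\mathbb P(\mu>\lambda,\ \tau\le n/2,\ \tau<\rho).$$
Moreover, $\bar\Phi(\sqrt{2\ell}-B)\le C_Ae^{-3\ell/4}$. So (A2) and Lemma 10 give $\mathbb P(\mu>\lambda,\rho<\infty)\le C_A/\sqrt n$. ∎

## B Proofs of Section 4

### Proof of Lemma 2

Indices of different arms are almost surely distinct. Let $k$ maximize $G_k$. Its index is always at least $G_k$, so an arm $i\ne k$ cannot hold the largest index at count $\rho_i\le q$. Such an arm is not pulled beyond $\rho_i$ and cannot end screening. Hence $I=k$.

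Arm $I$ holds the largest index at each of its counts $1,\dots,q$, including the count that attains $G_I$. At that moment every other index is below $G_I$. So every other arm has reached $\rho_i$. ∎

### Proof of Lemma 3

**One-armed estimates.** Let $\rho$ be the crossing time of (2) at a fixed level $\lambda$. By Lemma 11(b), Lemma 10 applies to it. We claim that, for $d\ge0$,
$$\mathbb E[\rho\,1\{\rho<\infty\}]\le C\sqrt{nL},\qquad \mathbb P(\rho=q)\le C\sqrt{L/n}, \tag{7}$$
$$\mathbb P(\rho<\infty,\ D<d)\le C(d+1/\sqrt n),\qquad n\,\mathbb E[D_+1\{\rho\ge q\}]\le CL, \tag{8}$$
$$\mathrm{cost}_\lambda(\rho\wedge n)\le W(\lambda)+\frac{\sigma^2h(\lambda)L^2}{1-p}+CL^{3/2}. \tag{9}$$

To get (7), multiply the bound of Lemma 10 by $ne^{-k}$, sum over $k$, and then use Markov's inequality.

For (8), note that on $\{\rho=m<q\}$ the posterior probability of $D<0$ is at most $\bar\Phi(y_m+1)\le e^{-L-\ell_m/2-\sqrt{\ell_m}}$. By Lemma 10, these events contribute $C/\sqrt n$. By (A1), the events $\{\xi_q\le D<0\}$ and $\{0\le D<d\}$ contribute $C(1/\sqrt n+d)$. The second bound also follows from (A1), because $\rho\ge q$ implies $D<b_{q-1}+\xi_{q-1}$, and $b_{q-1}\le C\sqrt{L/n}$.

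For (9), put $\tau=\rho\wedge n$. By (1), the excess cost is $\mathbb E[D(\tau-\tau^g)]$. Since $b_m\ge g_m$ for $m<q$,
$$\tau-\tau^g=\sum_{m<q}1\{\tau^g\le m<\rho\}+\big[(\tau-q)_+-(\tau^g-q)_+\big].$$
The bracket is positive only if $\rho=\infty$. It is negative only if $\rho=q$, in which case $D\ge\xi_q$. By (8) and (A1), it contributes at most $CL$.

Suppose now that $\tau^g\le m<\rho$ with $m<q$. Then $b_k>g_k$ at $k=\tau^g$. Since $w/v_k\le Ce^{-\ell_k}$, Lemma 11(b) gives
$$(y_k+1)\sqrt{1+Ce^{-\ell_k}}>\sqrt{2\ell_k}-C .$$
Because $\beta<1$, this forces $\ell_m\le\ell_k\le CL$. This is the step that removes the dependence on $n$.

On the same event, $u_m-Y_m\le D\le\bar u_m+Y'_m$, where $\bar u_m=\max\{u_m,\,y_m\sqrt{v_m+w}\}\le C\sqrt{L/m}$. By (3) and Lemma 12, the count $m$ contributes at most
$$h(\lambda)v_m\big(L-(1-\beta)\ell_m\big)_++C\big(L/n+(L/m)^{3/2}+\sqrt L\,v_m\big).$$
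Summing over $\ell_m\le CL$ and using (5) proves (9).

**Combining the arms.** The definition of $G_k$ gives
$$-Y_{k,q-1}-|\xi_{k,q}|\le G_k-\mu_k\le\xi_{k,q}.$$
Therefore
$$\mathbb E|G_k-\mu_k|\le C/\sqrt n,\qquad \mathbb E(G_k-\mu_k)_+^2\le C/n. \tag{10}$$

Without a duel, the realized regret is $n\Delta_I+\sum_{i\ne I}(\mu_I-\mu_i)\rho_i$. A duel with arm $j$ requires $\rho_j=q$ and adds at most $n(\mu_I-\mu_j)_+$. Let
$$c_i=n(\mu_i-\Lambda_i)_+-(\mu_i-\Lambda_i)(\rho_i\wedge n)\ge0 .$$
We use $\Delta_I\le\sum_{i\ne I}(\mu_i-\mu_I)_+$ and split every difference of means at $G_I$, which equals $\Lambda_i$ for $i\ne I$. Since $n\le Cq$, the realized regret is at most
$$\sum_ic_i+\sum_{i\ne I}\Big[n(G_I-\mu_I)_+1\{\mu_i>\mu_I\}+C(\mu_I-G_I)_+\,\rho_i+n(G_I-\mu_i)_+1\{\rho_i=q\}\Big].$$
On $\{I=k\}$, we have $\rho_i=\rho_i(G_k)<\infty$. For each $k\ne i$, condition on arm $k$ and apply (7) and (8) at level $G_k$. By (10), the three terms in the bracket have expectations at most $C$, $C\sqrt L$ and $CL$.

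Finally, $\Lambda_i$ is independent of arm $i$, so (9) bounds $\mathbb E[c_i\mid\Lambda_i]$. By (10), $\mathbb E|\Lambda_i-M_i|\le C/\sqrt n$. Lemma 12 then gives $\mathbb EW_i(\Lambda_i)\le\mathbb EW_i(M_i)+C$. Also $\mathbb Eh_i(\Lambda_i)\le f_i+C/\sqrt n$. Since $L^2\le C\sqrt n$, summing over $i$ proves the lemma. ∎

### Proof of Lemma 4

The recommended arm is full, and every full arm has index at least $G_I$ at count $q-1$. Hence
$$G_I-\mu_J\le b_{J,q-1}+\xi_{J,q-1}\le C\sqrt{L/n}+\xi_{J,q-1}. \tag{11}$$
We distinguish three kinds of mistakes.

**The best arm is not full.** Fix $i$. Let $Z=(\mu_i-\bar\mu_{i,m})/\sqrt{v_{i,m}}$, evaluated at $m=\rho_i\wedge q$. By (A2), $Z$ is standard normal and independent of the pair consisting of $\rho_i$ and the other arms. The variable
$$\chi^2=Z^2+\sum_{j\ne i}\Big(\frac{\xi_{j,q}^2}{v_{j,q}}+\frac{(\xi_{j,q-1}-\xi_{j,q})^2}{v_{j,q-1}-v_{j,q}}\Big)$$
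is chi-squared with $2K-1$ degrees of freedom.

Suppose that $i=i_*$ and $\rho_i=m<q$. Then $\bar\mu_{i,m}+b_{i,m}\le G_I\le\mu_i+\xi_{I,q}$. By Cauchy–Schwarz,
$$b_{i,m}\le\sqrt{v_{i,m}}\,Z+\xi_{I,q}\le\chi\sqrt{v_{i,m}+w}.$$
So $\chi\ge y_m+1$. Together with (11), this gives $\Delta_J\le C\chi/\sqrt m$.

For $y\ge1$ we have $\mathbb E[\chi1\{\chi\ge y+1\}]\le Cy^{2K}e^{-y^2/2-y}$. Apply Lemma 10 conditionally on $Z$ and the other arms. With $z_k=\sqrt{2(L+\beta k)}$, this case contributes at most
$$C\sum_{k\ge0}(e^k/n)^\beta\,z_k^{2K+1}e^{-z_k^2/2-z_k}\le Ce^{-L}n^{-\beta}.$$

For the other two cases, let $\delta=C\sqrt{\log n/n}$. Let $\mathcal G$ be the event that all posterior means and sample means at counts $q-1,\dots,n$ are within $\delta$ of the true means. For $C$ large, $\mathbb P(\mathcal G^c)\le n^{-4}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cn^{-2}$.

**The best arm is full but is left out of the duel.** Two arms other than $I$ then have crossing time $q$ at level $G_I$. By (7) and independence of the arms, this has probability at most $CL/n$. On $\mathcal G$ we have $\mu_{i_*}\le G_I+\delta$, so $\Delta_J\le C\delta$ by (11). The contribution is at most $C\delta^pL/n$.

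**The best arm $i$ loses the duel to $j$.** Let $S_k=\sum_{m\le q}(X_{k,m}-\mu_k)$. On $\mathcal G$, this mistake implies
$$\Delta_j\le2\delta,\qquad |S_i|,|S_j|\le n\delta. \tag{12}$$
Condition on all means and on the first $q$ rewards of every arm. These determine the duel, $T$, and whether (12) holds. The difference of the final sample means is then Gaussian, with mean and variance
$$\Delta_j+\frac{S_i}{n_i}-\frac{S_j}{n_j}\qquad\text{and}\qquad\sum_{k\in\{i,j\}}\frac{\sigma_k^2(n_k-q)}{n_k^2}\ge\frac cn .$$
Replace the sample sizes by those for $T=0$. Each changes by at most $T+1$. Under (12), the mean changes by at most $C(T+1)\delta/n$, and the variance by at most $C(T+1)/n^2$. The two laws are therefore within $C(T+1)\sqrt{\log n}/n$ in total variation.

By (7) and independence,
$$\mathbb E[T1\{\text{duel}\}]\le\sum_{k,j,l\text{ distinct}}\mathbb E\big[1\{\rho_j(G_k)=q\}\,\rho_l(G_k)\,1\{\rho_l(G_k)<\infty\}\big]\le CL .$$
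So the replacement costs at most $C\delta^pL\sqrt{\log n}/n$.

With $T=0$, the sample sizes are deterministic. Given only the means, the difference has variance $s_{ij}^2=(\sigma_i+\sigma_j)^2(1+O(1/n))/n$. On $\{i=i_*\}$, the density of $\Delta_j$ at $d$ is at most $f_{ij}+Cd$. Dropping the requirement that the duel takes place, we bound the remaining contribution by
$$\sum_{i\ne j}\int_0^\infty d^p(f_{ij}+Cd)\,\bar\Phi(d/s_{ij})\,\mathrm dd\le n^{-\beta}(\gamma+C/\sqrt n).$$
Adding the three cases and using $L\le\log n$ proves the lemma. ∎

## C Proofs of Section 5

### Proof of Lemma 7

Let $\tilde N_i=\max\{N_i,1\}$ if $N_i\le n/2$, and $\tilde N_i=n$ otherwise. Condition on the seed and on the means and reward lists of the other arms. Then $\tau_i=\tilde N_i\wedge\theta_i$ is a stopping time for arm $i$. Consider its realized cost (1) at level $M_i$.

- If $i\ne i_*$, it is at most $\Delta_i(N_i\wedge\theta_i)+\Delta_i+n\Delta_i1\{\theta_i>n/2\}$.
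- If $i=i_*$, it is at most $\Delta(n-N_i)1_{\mathcal B}+n\Delta1\{\theta_i<n\}$, where $\Delta(n-N_i)\le\sum_j\Delta_jN_j$.

On $\mathcal B$ we have $\tau_{i_*}\le n/2$. Summing Lemma 14 over the arms and using the first two bounds of Lemma 13, we obtain
$$\begin{aligned}\overline W_n+A\sqrt n\,\mathbb P(\mathcal B)-C_A&\le\sum_i\mathbb E\big[\Delta_i(N_i\wedge\theta_i)+\Delta_iN_i1_{\mathcal B}\big]\\&=\mathrm{Reg}-\sum_i\mathbb E[\Delta_i(N_i-\theta_i)_+1_{\mathcal B^c}]+\sum_i\mathbb E[\Delta_i(N_i\wedge\theta_i)1_{\mathcal B}].\end{aligned}$$
By the third bound of Lemma 13, the last sum is at most $KC_0\sqrt n\,\mathbb P(\mathcal B)+C$. Take $A=KC_0+1$. ∎

### Proof of Lemma 8

For $i<j$, write $\mu_i=u+\sigma_id$ and $\mu_j=u-\sigma_jd$. The Jacobian is $\sigma_i+\sigma_j$. Consider the region where $|d|\le t/\sqrt n$ and all other means are below $u-\sigma_{\max}|d|$. There, $i$ and $j$ are the top two arms, and $\Delta=(\sigma_i+\sigma_j)|d|$. The regions of different pairs are disjoint.

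Given $u$ and the other means, a pull of either arm is equivalent to one $\mathcal N(d,1)$ observation. Other pulls carry no information about $d$. By the Neyman–Pearson lemma, the error probabilities at $d>0$ and $-d$ sum to at least $2\bar\Phi(d\sqrt n)$.

The smaller of the two prior densities, integrated over $u$ and the other means, is at least $f_{ij}-Cd$. This holds because the prior densities are bounded and have integrable derivatives. Every mistake has loss at least $\Delta^p$. So the expectation is at least
$$\sum_{i<j}(\sigma_i+\sigma_j)^{1+p}\int_0^{t/\sqrt n}2d^p\,\bar\Phi(d\sqrt n)(f_{ij}-Cd)\,\mathrm dd .$$
Rescale and use $\int_t^\infty x^p\bar\Phi(x)\,dx\le Ce^{-t^2/2}$. ∎

### Proof of Theorem 5

Lemma 3 with parameter $1$ and Lemma 7 give
$$|R_n-\overline W_n|\le C. \tag{13}$$
Since $\mathrm{Reg}\ge R_n$, we may assume that $L$ exceeds a large constant. Lemma 4 with parameter $\log n$ bounds $e_n$, so the policy has $\mathrm{Err}\le n^{-\beta}(\gamma+C\varepsilon)$. Lemma 8 with $t=\sqrt{2L}$ then gives
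$$\mathbb E[\mathrm{loss}\cdot1\{\Delta>d_0\}]\le C\varepsilon n^{-\beta},\qquad d_0=2\sigma_{\max}\sqrt{2L/n}. \tag{14}$$

**One arm and one count.** Let $\mathcal M=\{m:2\log L\le\ell_m\le L/(1-\beta)\}$. By the assumption on $\varepsilon$, every $m\in\mathcal M$ satisfies $L^4\le\log^4n\le m\le n/L^2$. Fix an arm $i$ and a count $m\in\mathcal M$. Put $s=\sqrt{v_{i,m}}$ and $x_m=\sqrt{2\ell_m}$. Then
$$x_m\le y_m\le C\sqrt L,\qquad s>d_0,\qquad \max\{2,y_m\}\,s\le r:=CL^{-3/2}.$$

Let $\underline h(x)=\min_{|d|\le r}h_i(x+d)$ and $\underline f=\mathbb E\,\underline h(M_i)\ge f_i-Cr\ge f_i/2$. Define a law $Q_y$ as follows. The other means have density $\underline h(M_i)/\underline f$ with respect to their prior, and $\mu_i=M_i+ys$. As measures,
$$\mathbb P\ge\underline f\,s\int_{|ys|\le r}Q_y\,dy. \tag{15}$$

Let $E_m=\{N_i\le m,\ J\ne i\}$. Under $Q_y$ with $y\in[1,2]$, arm $i$ is best, $\Delta>d_0$, and the loss on $E_m$ is at least $s^p$. By (14) and (15), some $y'\in[1,2]$ satisfies
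$$Q_{y'}(E_m)\le C\varepsilon(m/n)^\beta=Ce^{-y_m^2/2}\le\bar\Phi(y_m-1).$$
The last step holds because $L$ is large.

The event $E_m$ depends on arm $i$ only through its first $m$ rewards. For $y\ge0$, passing from $Q_{y'}$ to $Q_{-y}$ shifts their standardized vector by a distance $(y+y')s\sqrt m/\sigma_i\le y+2$. The Neyman–Pearson lemma gives $Q_{-y}(E_m)\le\bar\Phi(y_m-3-y)$.

Let $F_m=\{x_ms\le\Delta_i\le y_ms\}$. By (15),
$$\mathbb E[\Delta_i1_{F_m\setminus E_m}]\ge\underline f\,s^2\int_{x_m}^{y_m}y\big(1-\bar\Phi(y_m-3-y)\big)\,dy\ge\underline f\,v_{i,m}\big(L-(1-\beta)\ell_m-C\sqrt L\big).$$
On $F_m\cap\{\theta_i>m\}$, we have $x_ms\le M_i-\mu_i<(x_m+1)s+\xi_{i,m}$. By (A1), this event has probability at most $Cs$. Removing it lowers the expectation by at most $C\sqrt L\,v_{i,m}$.

**Summing over counts.** Define
$$V_i=\sum_{m\in\mathcal M}\Delta_i\,1_{F_m\setminus E_m}\,1\{\theta_i\le m\}.$$
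In (5), the counts with $\ell_m<2\log L$ contribute $O(L\log L)$. Hence
$$\mathbb EV_i\ge\frac{\sigma_i^2f_iL^2}{1-p}-CL^{3/2}.$$
A nonzero term of $V_i$ requires $m\le\min\{n/L^2,\,CL/\Delta_i^2\}$ and $\Delta_i\ge1/\sqrt n$. The first requirement gives $V_i\le C\sqrt{n/L}\le\sqrt n/K$. The second then gives $V_J\le n^\beta\,\mathrm{loss}$. If $i\ne J$, a nonzero term also requires $\theta_i\le m<N_i$. Altogether,
$$\sum_iV_i\le\sqrt n\,1_{\mathcal B}+\sum_i\Delta_i(N_i-\theta_i)_+1_{\mathcal B^c}+n^\beta\,\mathrm{loss}.$$
Take expectations and use $n^\beta\,\mathrm{Err}\le C$. Lemma 7 and (13) complete the proof. ∎

### Proof of Theorem 9

We first recover the asymptotics of Lai (1987) in our model. Write $D_+\tau=D_++\sum_{m=1}^{n-1}D_+1\{\tau>m\}$. Applying (4) and (6) to $\tau^g$ bounds $W$ from below. Applying (3) and Lemma 13 to $\theta$ bounds it from above. The result is
$$W(\lambda)=h(\lambda)\sum_{m<n}\ell_mv_m+O(|\lambda|+\log^{3/2}n).$$
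Relation (13) does not involve $p$. It gives $R_n=(\kappa/2+o(1))\log^2n$.

Uniform sampling shows that $e_n\le C\int_0^\infty d^p\bar\Phi(cd\sqrt n)\,\mathrm dd\le Cn^{-\beta}$. So for $p\ge1$, any policy with $\mathrm{Err}\le(1+\varepsilon)e_n$ has
$$\mathbb E\Delta_J\le n^{-1/2}\,\mathbb P(\Delta\le n^{-1/2})+n^{(p-1)/2}\,\mathrm{Err}\le C(1+\varepsilon)/n .$$
Extend this policy to the budget $N=\lceil n\log n\rceil$ by pulling $J$ in all remaining rounds. This shows that
$$R_N-R_n\le\mathrm{Price}_n(\varepsilon)+C(1+\varepsilon)\log n .$$
If the theorem were false, there would be a $0<\kappa'<\kappa$ such that, for all large $n$,
$$R_N-R_n\le\kappa'\log n\,\log\log n\le\tfrac{\kappa'}2\big(\log^2N-\log^2n\big).$$
Summing along the iterates of $n\mapsto\lceil n\log n\rceil$ gives $\liminf_nR_n/\log^2n\le\kappa'/2$, a contradiction. ∎
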